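# On the Impossibility of Making Automatic Differentiation Correct by Rewriting Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a neural network with bias parameters, automatic differentiation (AD) returns a Clarke subderivative everywhere, whichever one-sided derivative each neuron uses at its kink. Other networks lack this guarantee, but their familiar failures disappear once the same function is written differently. We prove that such rewriting is impossible in general. For every $m\ge2$, we give a map $\mathbb R^2\to\mathbb R^m$, computed by $2m+6$ ReLUs, that has no correct implementation *of any size or depth* from smooth maps and piecewise-smooth primitives with fewer than $m$ outputs. Hence no finite library of primitives suffices. Moreover, every such implementation has an AD output at distance at least $\varepsilon_m>0$ from all true Jacobians. For scalar functions, we show that a clamp with variable bounds has no correct ReLU network. We also prove unconditional exponential size lower bounds in two settings where the required networks do exist.

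## 1. Introduction

AD differentiates a program by applying the chain rule to its primitives (Griewank & Walther, 2008). With non-differentiable primitives such as ReLU, the result is the true derivative almost everywhere (Bolte & Pauwels, 2020; Lee et al., 2020). At the remaining points it need not be a Clarke subderivative, and finite-precision computations do reach such points (Bertoin et al., 2021).

Lee, Park and Aiken (2023, Theorems 3.2 and 3.6) found a large class of programs without this defect. If every neuron has its own bias parameter, AD returns the derivative wherever it exists, and a limit of derivatives elsewhere. This holds *whichever one-sided derivative each neuron uses*. That freedom matters, because rounding errors can push different neurons to different sides of their kinks.

The guarantee is a property of the program, and so are the standard counterexamples. AD can fail at $0$ on $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ and on $\mathrm{ReLU}(x)-\frac12\mathrm{ReLU}(-x)$. It cannot fail once these are rewritten as $x$ and $\frac12x+\frac12\mathrm{ReLU}(x)$. This suggests that incorrect derivatives are an implementation error, which a better architecture, compiler, or library could remove.

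We therefore ask: does every function computed by a neural network have *some* implementation with the above guarantee, and how large must it be? To our knowledge, no earlier result excludes a linear-size implementation for every function without a complexity assumption.

**Summary of results.** Our main results (Section 3) concern vector-valued networks, as in Lee et al. (2023). They allow arbitrary smooth layers, skip connections, and weight sharing.

- For each $m\ge2$, an explicit piecewise-linear map $\mathbb R^2\to\mathbb R^m$ has *no correct network* whose non-smooth primitives have fewer than $m$ outputs. The threshold $m$ is sharp.
- Every such network has an AD output at distance at least $\varepsilon_m$ from every true Jacobian of the map. The constant does not depend on the size, the depth, or the primitives.

Our other results (Section 4) concern scalar functions.

- A clamp with variable bounds, computed by four ReLUs, has no correct ReLU network.
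- If we ask only for correct derivatives at differentiable points, a suitable ReLU network always exists. However, a function computed by $3n+1$ ReLUs in two hidden layers then needs $\frac12(3/2)^n$ ReLUs.
- A convex function with a polynomial-size ReLU network needs exponential size for correctness at a single point, even if arbitrary smooth layers are free.

**Organization.** Section 2 gives the setup, and Sections 3 and 4 state the results. Sections 5–7 cover related work and limitations. Full proofs are in the appendices.

## 2. Problem Setup

### 2.1. Notation and Definitions

We write $t_+=\mathrm{ReLU}(t)$, and $|\cdot|$ for the Euclidean or operator norm. A map is *piecewise-linear* (PL) if it is continuous with finitely many affine pieces. It is *homogeneous* if $f(tw)=tf(w)$ for $t\ge0$.

The set of limits of $Df(w_n)$ over differentiable points $w_n\to w$ is $\partial_Bf(w)$. Its convex hull is the Clarke subdifferential $\partial f(w)$.

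A continuous map is *piecewise-$C^1$ with $k$ pieces* if at each point it equals one of $k$ fixed $C^1$ maps. We use the following standard facts (Scholtes, 2012, Chapters 3–4; Facchinei & Pang, 2003, §4.6).

**Fact 2.1.** *Such a map $\sigma$ is locally Lipschitz, and $\partial_B\sigma(y)$ has at most $k$ elements. Its directional derivative $\sigma'(y;v)$ exists, is continuous in $v$, obeys the chain rule, and lies in $\{Bv:B\in\partial_B\sigma(y)\}$.*

### 2.2. Neural Networks

**Definition 2.2.** A *network* computes $f:\mathbb R^d\to\mathbb R^m$ by
$$z_j=\sigma_j(w,z_1,\dots,z_{j-1})\quad(1\le j\le N),\qquad f(w)=\tau(w,z_1,\dots,z_N),$$
where $\tau$ is $C^1$ and each *unit* $\sigma_j$ is piecewise-$C^1$, possibly with several outputs. It has $L$ *layers* if its units form $L$ consecutive groups, each depending only on $w$ and earlier groups.

Smooth computations of any size are absorbed into $\sigma_j$ and $\tau$. Thus units with one output already cover the networks of Lee et al. (2023), as well as max-pooling, residual connections, recurrence, and minibatches.

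In a *ReLU network*, $\tau$ is affine and $z_j=(y_j)_+$, with $y_j$ affine in $(w,z_1,\dots,z_{j-1})$.

### 2.3. Automatic Differentiation

A *consistent choice* at $w$ is a tuple $s=(B_1,\dots,B_N)$, where $B_j$ lies in $\partial_B\sigma_j$ at the argument that unit $j$ receives. Forward- and reverse-mode AD both return the matrix $G_s$ given by the chain rule with these derivatives. Let $\mathrm{AD}(w)$ be the set of all such outputs.

For a ReLU network, a consistent choice amounts to slopes $s_j\in\{0,1\}$ with $z_j=s_jy_j$ at $w$. A system that differentiates a primitive separately from the smooth map feeding it has at least the choices above, so our negative results apply to it.

**Definition 2.3.** A network computing $f$ is *correct at $w$* if $\mathrm{AD}(w)\subseteq\partial f(w)$, and *correct* if this holds for all $w$. Its *incorrect set* consists of the $w$ at which $f$ is differentiable and $\mathrm{AD}(w)\ne\{Df(w)\}$.

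Networks with bias parameters are correct and have an empty incorrect set.

### 2.4. Rounding Errors

A *$u$-perturbed run* evaluates each unit and its derivative at a differentiable point within distance $u$ of the argument computed so far. Such a run never uses a convention like $\mathrm{ReLU}'(0)=0$.

**Proposition 2.4.** *For every $u>0$, every element of $\mathrm{AD}(w)$ is a limit of outputs of $u$-perturbed runs at $w$.*

So each failure below can be caused by arbitrarily small absolute rounding errors.

## 3. Non-Existence of Correct Networks for Vector-Valued Maps

### 3.1. No Finite Library Suffices

For $m\ge2$ and $0\le k\le m+1$, let $c_k=(-1)^k\binom{m+1}{k}$ and $\lambda_k=(1,k,\dots,k^{m-1})^{\mathsf T}$. Define
$$f_m(x,y)=\sum_{k=0}^{m+1}c_k\lambda_k\Big[\big(x+k\,y_+\big)_+-\big(x-k\,(-y)_+\big)_+\Big].$$
This is a ReLU network with two hidden layers, integer weights, and $2m+6$ neurons.

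**Theorem 3.1.** *For every $m\ge2$ there is $\varepsilon_m>0$ with the following property. If a network computes $f_m$ near $0$, and each of its units has fewer than $m$ outputs, then:*

1. *some element of $\mathrm{AD}(0)$ lies outside $\partial f_m(0)$;*
2. *some element of $\mathrm{AD}(0)$ has distance at least $\varepsilon_m$ from $Df_m(w)$ for every differentiable point $w\in\mathbb R^2$.*

The restriction on outputs is sharp, since the network with the single unit $f_m$ is correct. A finite library has a bounded number of outputs per primitive, so it cannot implement all the $f_m$ correctly.

By part 2 and Proposition 2.4, the computed Jacobian can be far from the true Jacobian *at every point*, at any precision. No backward error can account for it. The failure occurs at $w=0$, which is machine-representable.

The proof tracks a conserved quantity. For a line through the origin, add the jumps of the Jacobian across its two rays, both crossed counterclockwise. This sum is zero for linear maps and non-zero for $f_m$ on some lines. We replace the units by linear maps, starting from the last. Each replacement changes the output only within a proper subspace. If the network is correct, such a change cannot alter the sum. For part 2, the sum becomes a winding number, so small errors cannot accumulate with depth. See Appendix B.

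### 3.2. An Explicit Error

For units with one output, AD can even get the orientation of a map wrong. Let
$$h(x,y)=(x,y)-2\min(|x|,|y|)\,(\operatorname{sgn}x,\operatorname{sgn}y).$$

**Theorem 3.2.** *The PL map $h$ has $\det Dh=-1$ wherever it is differentiable. Every network that computes $h$ with one-output units has some $G\in\mathrm{AD}(0)$ with $\det G\ge0$.*

## 4. Non-Existence and Size Bounds for Scalar Functions

The argument of Section 3 needs at least two outputs. Scalar functions meet different obstructions.

### 4.1. Non-Existence for ReLU Networks

**Theorem 4.1.** *No ReLU network that computes $\mathrm{clamp}(a,b,t)=\max\{-b_+,\min\{t,a_+\}\}$ is correct.*

This function equals $(t+b_+)_+-(t-a_+)_+-b_+$. Two of its linear regions meet along both a convex kink and a concave kink. In a correct network, the last neuron can distinguish two adjacent regions only across a kink that matches the sign of its output weight. It therefore cannot distinguish these two, and we remove it and repeat (Appendix C).

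### 4.2. Bounds for an Empty Incorrect Set

Requiring correct derivatives only at differentiable points restores existence, at an exponential cost. For $t,x\in\mathbb R^n$ and $r\in\mathbb R$, let
$$g_n(t,x,r)=\sum_{i=1}^n\max\{(t_i)_+,\ t_i+\min(x_i,r)\}-r_+ .$$
This function is computed by $3n+1$ ReLUs in two hidden layers, with weights in $\{0,\pm1\}$.

**Theorem 4.2.** *Every scalar PL function has a ReLU network with an empty incorrect set. For $g_n$, every such network has at least $\frac12(3/2)^n$ neurons.*

When the incorrect set is empty, a neuron that influences the output on a linear region cannot change sign inside it. This turns the network into a small rectangle cover for unique set disjointness (Appendix C).

### 4.3. Bounds for Arbitrary Smooth Layers

The last two theorems concern ReLU networks. The next one allows all networks with one-output units.

**Theorem 4.3.** *There is $\gamma>0$ such that, for all large $n\equiv3\pmod4$, some convex, homogeneous, $1$-Lipschitz function $F_n$ of $O(n^2)$ variables satisfies the following.*

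1. *A ReLU network with $\mathrm{poly}(n)$ neurons computes $F_n$.*
2. *Suppose a network computes $F_n$ with $L$ layers of one-output units, which have at most $2^{\gamma n}$ pieces in total. Then some element of $\mathrm{AD}(0)$ has distance at least $1/(n^5L)$ from $\partial F_n(0)$.*

A correct network for $F_n$ exists: take the maximum of its linear pieces. The obstruction here is therefore one of size. The function approximates a multiple of the nuclear norm, and the proof is in Appendix D.

## 5. Related Work

The closest work is Lee et al. (2023). Park et al. (2024) extend it to shared biases and minibatches under suitable choices of derivatives. Baumgärtner and Bethke (2024) treat programs satisfying a kink qualification. These results give sufficient conditions on a given program. Bolte et al. (2023) prove NP-hardness of questions about a given program.

Kakade and Lee (2018) observe that no value of $\mathrm{ReLU}'(0)$ works for all programs. We reverse the quantifiers: for some functions, no program works for all consistent choices. Their algorithm, like that of Khan and Barton (2015), modifies AD so that the choices are coordinated, and our results do not apply to it.

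Hazard-free Boolean circuits are a close analogue. They always exist (Huffman, 1957) but can require exponential size (Ikenmeyer et al., 2019). For AD, even existence fails.

Our size bounds follow the approach to extension complexity of Yannakakis (1991), Fiorini et al. (2015), and Braun et al. (2015). Hertrich and Loho (2024) use it for networks with sign-restricted weights; see also Black et al. (2026) on small networks for support functions. Our bounds restrict only the outputs of AD.

Three other ingredients are borrowed. The jump relations behind $f_m$ are the smoothness conditions for bivariate splines (Lai & Schumaker, 2007). Theorem 3.2 uses the link between determinant signs and injectivity studied by Griewank et al. (2015). Appendix D adapts the gluing method of Richberg (1968).

## 6. Discussion

**Spurious critical points.** Subtracting a linear function shifts $\mathrm{AD}(w)$ and $\partial f(w)$ equally. So every network in Theorem 4.3(2), after a linear term is subtracted, can report a zero gradient for a convex function that is unbounded below.

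**Limitations.** Our theorems let different units break ties independently. They do not cover one fixed convention in exact arithmetic, or programs in which a single branch steers arbitrarily many values. Proposition 2.4 uses worst-case absolute errors, not random or purely relative ones. The function must be represented exactly. Finally, the margin in Theorem 3.1(2) is measured from the true Jacobians. We do not know whether a margin independent of the network holds for their convex hull.

## 7. Conclusion

The correctness that bias parameters give to AD cannot always be recovered by reimplementation. Some very small networks have no correct equivalent, and enlarging the library by finitely many primitives leaves other such networks. Where correct equivalents exist, they can be exponentially larger.

## A. Formal Setup

### A.1. Lemmas (Basic)

Let a network compute a homogeneous map $f$ near $0$. Replace every unit, and $\tau$, by its directional derivative at the argument it receives when $w=0$. By Fact 2.1, this *linearized network* computes $f'(0;\cdot)=f$. On input $v$, let $\hat y_j(v)$ and $\hat z_j(v)$ be the argument and the value of its unit $j$.

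For a consistent choice $s$ at $0$, define the *frozen map* $f_{s,i}$ by replacing each unit $j>i$ of the linearized network with the linear map $B_j$. Then $f_{s,N}=f$ and $f_{s,0}(v)=G_sv$.

**Lemma A.1.** *Each $f_{s,i}$ is homogeneous and PL, with all Jacobians in $\mathrm{AD}(0)$. There is a matrix $\Lambda_i(s)$, with one column per output of unit $i$, such that*
$$f_{s,i}(v)-f_{s,i-1}(v)=\Lambda_i(s)\big(\hat z_i(v)-B_i\hat y_i(v)\big).\tag{1}$$

*Proof.* For each $v$ and $j\le i$, Fact 2.1 gives a consistent $B_j'$ with $\hat z_j(v)=B_j'\hat y_j(v)$. So $f_{s,i}(v)=Gv$ for some $G\in\mathrm{AD}(0)$. A continuous selection of finitely many linear maps is PL, with Jacobians among those maps.

Next, $f_{s,i}$ is a fixed linear function of $(v,\hat z_1,\dots,\hat z_i)$. Let $\Lambda_i(s)$ be the coefficient of $\hat z_i$. Substituting $B_i\hat y_i$ for $\hat z_i$ gives $f_{s,i-1}$, which proves (1). ∎

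### A.2. Proposition 2.4 (Main Proof)

Fix a consistent choice $s$ and $\delta>0$. For each $j$, pick a differentiable point $p_j$ within $\delta$ of the exact argument of unit $j$, with $|D\sigma_j(p_j)-B_j|\le\delta$. Evaluate unit $j$ at $p_j$.

By local Lipschitz continuity, the computed argument $(w,\sigma_1(p_1),\dots,\sigma_{j-1}(p_{j-1}))$ is within $O(\delta)$ of $p_j$. So the run is $u$-perturbed for small $\delta$, and its output tends to $G_s$ as $\delta\to0$. ∎

## B. Non-Existence for Vector-Valued Maps

### B.1. Lemmas (Basic)

Call $A\in\mathbb R^{m\times2}$ *Hankel* if $A_{i,2}=A_{i+1,1}$ for all $i<m$. For $n=(a,b)^{\mathsf T}\ne0$, let
$$\lambda(n)=(a^{m-1},a^{m-2}b,\dots,b^{m-1})^{\mathsf T},\qquad M(n)=\lambda(n)n^{\mathsf T}.$$

**Lemma B.1.** *A Hankel matrix of the form $\mu n^{\mathsf T}$ is a multiple of $M(n)$. Any $m+1$ or fewer matrices $M(n)$ with pairwise non-parallel $n$ are linearly independent.*

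*Proof.* The equations $\mu_ib=\mu_{i+1}a$ force $\mu$ to be a multiple of $\lambda(n)$. The distinct entries of $M(n)$ are $a^m,a^{m-1}b,\dots,b^m$, so independence follows from the Vandermonde determinant. ∎

A homogeneous PL map $g:\mathbb R^2\to\mathbb R^m$ is linear on each of finitely many sectors. Its *jump* across a ray is the change in $Dg$ when the ray is crossed counterclockwise. By continuity, the jump has the form $\mu n^{\mathsf T}$, where $n$ is normal to the ray. The jumps across all rays sum to zero. For a line $\ell$ through $0$, let $J_\ell(g)$ be the sum of the jumps across its two rays.

Put $n_k=(1,k)^{\mathsf T}$ and $A_j=-\sum_{k<j}c_kM(n_k)$. Since $\sum_kc_kk^i=0$ for $0\le i\le m$, we have $A_{m+2}=A_0=0$.

**Lemma B.2.** *During one counterclockwise turn, $Df_m$ runs twice through the cycle $A_0,A_1,\dots,A_{m+1},A_0$. The step from $A_k$ to $A_{k+1}$ occurs on both rays of the line $x+ky=0$.*

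*Proof.* Let $E(x,y)=\sum_kc_k\lambda_k(x+ky)_+$. The identities above give $\sum_kc_k\lambda_k(x+ky)=0$. Hence $E$ is even and $E(x,0)=0$. Therefore $f_m=\operatorname{sgn}(y)E$, which is odd, so $Df_m(-w)=Df_m(w)$. In the upper half-plane, the forms $x+ky$ become negative in the order $k=0,\dots,m+1$. The corresponding jumps are $-c_kM(n_k)$. ∎

### B.2. Theorem 3.1 (Main Proof)

Fix a consistent choice $s$ at $0$. Consider consecutive frozen maps $g=f_{s,i}$ and $g'=f_{s,i-1}$. Since $\Lambda_i(s)$ has fewer than $m$ columns, (1) gives a unit vector $p$ with
$$p^{\mathsf T}g=p^{\mathsf T}g'.\tag{2}$$

**Part 1.** Suppose $\mathrm{AD}(0)\subseteq\partial f_m(0)$. By Lemmas A.1 and B.2, all Jacobians of $g-g'$ are Hankel. So its jump across a ray with normal $n$ is a multiple of $M(n)$.

By (2), this jump vanishes unless $p^{\mathsf T}\lambda(n)=0$. This is a non-zero homogeneous equation of degree $m-1$, so it holds for at most $m-1$ lines. The matrices $M(n)$ of these lines are independent, and all jumps sum to zero. Hence $J_\ell(g-g')=0$ for every $\ell$.

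It follows that $J_\ell(f_m)=J_\ell(f_{s,0})=0$ for every $\ell$. But Lemma B.2 gives $J_\ell(f_m)=-2M(n_0)\ne0$ for the line $x=0$, a contradiction.

**Part 2.** Suppose every element of $\mathrm{AD}(0)$ is within $\varepsilon$ of some $A_j$. We derive a contradiction for all $\varepsilon$ below a threshold depending only on $m$.

If $i,j$ are distinct and non-adjacent on the cycle $\mathbb Z/(m+2)$, then $A_i-A_j$ combines between $2$ and $m$ of the $M(n_k)$ with non-zero coefficients. By Lemma B.1, it has rank two. In particular, all the $A_j$ are distinct.

Label each sector of a frozen map by the nearest $A_j$. Jumps have rank at most one. So for small $\varepsilon$, neighboring sectors have equal or adjacent labels, and the labels form a closed walk on the cycle. Its *winding number* is the signed number of steps over the edge $\{k,k+1\}$, which does not depend on $k$.

We claim that $g$ and $g'$ have the same winding number. The $\lambda_k$ span $\mathbb R^m$, so some $k$ has $|p^{\mathsf T}\lambda_k|\ge\kappa$, where $\kappa>0$ depends only on $m$. Suppose that $g$ steps over $\{k,k+1\}$ at the ray through a unit vector $v$. Let $J$ and $J'$ be the jumps of $g$ and $g'$ there.

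- The jump $J$ is within $2\varepsilon$ of $\mp c_k\lambda_kn_k^{\mathsf T}$, where the sign gives the direction of the step. Since $Jv=0$, we get $|n_k^{\mathsf T}v|\le2\varepsilon$.
- By (2), $p^{\mathsf T}J'=p^{\mathsf T}J$, which has norm at least $\kappa-2\varepsilon>2\varepsilon$. So $g'$ also changes label at this ray, over some edge $\{l,l+1\}$.
- As in the first item, $|n_l^{\mathsf T}v|\le2\varepsilon$. The $n_j$ are pairwise non-parallel, so $l=k$ for small $\varepsilon$. The equality $p^{\mathsf T}J'=p^{\mathsf T}J$ then forces the same direction.

The same argument applies with $g$ and $g'$ exchanged, which proves the claim. But $f_m$ has winding number $2$, and the linear map $f_{s,0}$ has winding number $0$. This is a contradiction. Since every Jacobian of $f_m$ is some $A_j$, part 2 follows. ∎

### B.3. Theorem 3.2 (Main Proof)

For $|x|<|y|$, we have $h=(-x,\ y-2|x|\operatorname{sgn}y)$, whose Jacobian has determinant $-1$. The case $|y|<|x|$ is symmetric. Also $h(v)=h(v')$ for $v=(1,0)$ and $v'=(-1,2)$.

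Integrating each linearized unit along a segment gives
$$\hat z_j(v)-\hat z_j(v')=\bar B_j\big(\hat y_j(v)-\hat y_j(v')\big),$$
where $\bar B_j$ is a convex combination of consistent derivatives. The chain rule with the $\bar B_j$ yields a matrix $\bar G$ with $\bar G(v-v')=h(v)-h(v')=0$. So $\det\bar G=0$.

If only the row vector $B_j$ varies, the chain-rule matrix has the form $C+\Lambda B_jY$, where $\Lambda$ is a fixed column. Its determinant is therefore affine in $B_j$. Applying this to each $j$ expresses $\det\bar G=0$ as a convex combination of the numbers $\det G$ with $G\in\mathrm{AD}(0)$. One of them is non-negative. ∎

## C. Scalar ReLU Networks

### C.1. Lemmas (Basic)

Write the output of a scalar ReLU network as $f^0+c\,y_+$, where $y$ is the pre-activation of the last neuron. Freezing that neuron at slope $0$ or $1$ gives the networks $f^0$ and $f^1=f^0+cy$, each with one neuron fewer.

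If $w'$ is close to $w$, slopes consistent at $w'$ are also consistent at $w$. Hence, when $y(w)=0$, for each $e\in\{0,1\}$ and each $w'$ near $w$,
$$f^e(w')-f^e(w)=G\,(w'-w)\quad\text{for some }G\in\mathrm{AD}(w).\tag{3}$$

**Lemma C.1.** *Suppose that $c\ne0$, that the output is affine on a connected open set $U$, and that AD always returns its gradient on $U$. Then $y>0$ on $U$, $y<0$ on $U$, or $y=0$ on $U$.*

*Proof.* If $y(w)=0$ with $w\in U$, then $\mathrm{AD}(w)$ is a singleton, so (3) gives $cy=f^1-f^0=0$ near $w$. The zero set of $y$ is thus both open and closed in $U$. ∎

### C.2. Theorem 4.1 (Main Proof)

The clamp equals $0$ on $U_0$ and $t$ on $U_1$, where
$$U_0=\{t>0,a<0\}\cup\{t<0,b<0\}\cup\{a<0,b<0\},$$
$$U_1=\{0<t<a\}\cup\{-b<t<0\}\cup\{a>0,\ b>0,\ -b<t<a\}.$$
Both sets are open. They are connected because, in each union, the third convex set meets the other two.

Near $w^+=(1,-1,0)$ the clamp is $\max(t,0)$, and near $w^-=(-1,1,0)$ it is $\min(t,0)$. Both points lie in the closures of $U_0$ and $U_1$. Let $U$ be the union of $U_0$, $U_1$, and small open balls around $w^\pm$. Then $U_0\cup U_1$ is dense in $U$.

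Suppose some ReLU network equals the clamp on $U$ and is correct on $U$. Take one with the fewest neurons. It has at least one neuron, and $c\ne0$. Lemma C.1 applies to both $U_0$ and $U_1$. We show that the same alternative holds on both.

Let $c>0$, so that the output is $\max(f^0,f^1)$. If $y(w^-)\ne0$, the claim follows by continuity. If $y(w^-)=0$, then (3) and correctness give $f^e(w')=\theta t'$ for some $\theta\in[0,1]$, at each nearby $w'=(a',b',t')$. Thus both $f^0$ and $f^1$ are at least $\min(t',0)$, which is also their maximum. So $y=0$ near $w^-$, and hence on $U_0\cup U_1$. The case $c<0$ is symmetric, using $w^+$.

By density, $y\ge0$ throughout $U$ or $y\le0$ throughout $U$. One fixed slope for the last neuron is therefore consistent on all of $U$. Freezing the neuron at that slope preserves both the function and correctness on $U$, which contradicts minimality. ∎

### C.3. Theorem 4.2 (Main Proof)

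**Existence.** Let $f$ be PL and not affine. It is differentiable exactly where it is locally affine. Let $R$ range over the finitely many components of this dense open set, and write $f=\ell_R$ on $R$. Let $d_R$ be the signed $\ell_\infty$-distance to the boundary of $R$, positive inside. This function is PL, so a ReLU network computes $f+d_R$ (Arora et al., 2018). Consider
$$\max_R\ \min\{\ell_R,\ f+d_R\},$$
implemented using $\max(p,q)=q+(p-q)_+$. On $R$, the term $\ell_R$ is selected strictly in its minimum and in every maximum above it. So the network equals $f$ on $R$, and AD returns $D\ell_R$ there. By continuity, it equals $f$ everywhere.

**Lower bound.** Identify subsets of $\{1,\dots,n\}$ with their indicator vectors. Note that
$$g_n=\sum_i\big(t_i+\min(x_i,r)_+\big)_+-r_+ .$$
For a subset $a$, let $\ell_a=\sum_{i\in a}t_i$. Let $O_a$ be the open orthant whose positive coordinates are those in $a$. Then $g_n=\ell_a$ on $V_a=\{r<0,\ t\in O_a\}$. If $|a\cap b|=1$, then also $g_n=\ell_a$ on
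$$V_{a,b}=\{t+r_+b\in O_a,\ \ x-r_+b\in O_b\},$$
because $\min(x_i,r)_+=b_ir_+$ there.

Each $V_{a,b}$ is open, is homeomorphic to $O_a\times O_b\times\mathbb R$, and meets $V_a$. So the union $U_a$ of $V_a$ and these sets is open and connected. Put $q_b=(-b,b,1)$. Then
$$q_b\in\overline{U_a}\ \text{ if }|a\cap b|=1,\qquad g_n(q_b)-\ell_a(q_b)=-1\ \text{ if }a\cap b=\emptyset.\tag{4}$$

Take a network for $g_n$ with $N$ neurons and an empty incorrect set. For each $a$, freeze its neurons from last to first. Let $c_j^a$ be the output weight of neuron $j$ when it becomes last. Choose slope $s_j^a=1$ if $y_j>0$ on $U_a$, and $s_j^a=0$ otherwise.

If $c_j^a\neq0$, Lemma C.1 shows that this slope is consistent throughout $U_a$. If $c_j^a=0$, the neuron has no effect. In both cases, freezing preserves the function and the AD outputs on $U_a$, so the lemma applies again at the next step. The final network is affine and thus equals $\ell_a$. Telescoping gives
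$$g_n-\ell_a=\sum_jc_j^a\,(z_j-s_j^ay_j),$$
where every summand vanishes on $\overline{U_a}$. Now consider the $2N$ rectangles
$$\{a:c_j^a\ne0,\ s_j^a=e\}\times\{b:z_j(q_b)\ne e\,y_j(q_b)\},\qquad e\in\{0,1\}.$$
By (4), they cover all $3^n$ disjoint pairs and contain no pair with $|a\cap b|=1$. A rectangle with the latter property contains at most $2^n$ disjoint pairs (Kaibel & Weltge, 2015, proof of Theorem 1). Hence $2N\ge(3/2)^n$. ∎

## D. Scalar Networks with Arbitrary Smooth Layers

Let $n=4k-1$, $q=n+1$, and $\eta=2^{-n}$. Identify a symmetric $q\times q$ matrix $X$ with its $d=q(q+1)/2$ upper-triangular entries. In this appendix, $|X|$ and $|X|_\infty$ are norms of that vector, and $\|X\|_*$ is the nuclear norm.

### D.1. Lemmas (Technical)

**Lemma D.1.** *A ReLU network with $\mathrm{poly}(n)$ neurons computes a function $\varphi$ that is convex on $Q=[-2,2]^d$ and within $\eta$ of $\|\cdot\|_*$ there.*

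*Proof.* **Step 1: smoothing.** Let $\beta=\eta/(4q)$, $\mu=\eta/(16d)$, and
$$\psi(X)=\operatorname{tr}(X^2+\beta^2I)^{1/2}+\mu|X|^2 .$$
The first term is convex, and $\psi$ is within $\eta/2$ of $\|\cdot\|_*$ on $Q$.

The function $(\zeta^2+\beta^2)^{1/2}$ is holomorphic for $|\operatorname{Im}\zeta|<\beta$. So the first term extends holomorphically to complex symmetric matrices whose imaginary part has operator norm below $\beta$. Cauchy's estimates bound its derivatives of order at most three by $2^{O(n)}$ on $[-3,3]^d$. At rational points, $\psi$ can be computed to polynomially many bits in polynomial time. By finite differences, so can its gradient and Hessian.

**Step 2: local convex models.** Let $r=2^{-Cn}$ for a large integer constant $C$. Put
$$\theta=\frac r{2(d+1)},\qquad\rho=\frac r2-\theta,\qquad\xi=\frac{\mu\theta^2}{16}.$$
For $\nu=0,\dots,d$, take the cubical grid whose walls lie at the coordinates $r(\mathbb Z+\frac\nu{d+1})$. Let $\delta_\nu(X)$ be the distance to these walls. Each coordinate is closer than $\theta$ to the walls of at most one grid. So every $X$ has $\delta_\nu(X)\ge\theta$ for some $\nu$.

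Consider a cell with center $c$ that meets $Q$. For large $C$, the Taylor remainder $2^{O(n)}r^3$ is below $\xi/4$. Hence, on the cell, $\psi(c+h)$ is within $\xi/2$ of
$$\alpha+g^{\mathsf T}h+|\Gamma h|^2+\mu|h|^2,\qquad\text{with }|\Gamma h|\le1.$$
Here $\Gamma$ is an approximate Cholesky factor of half the Hessian of the first term of $\psi$. The entries of $\alpha,g,\Gamma$ have $O(n)$ bits and can be computed in polynomial time from the index of the cell.

Let $S$ interpolate $t^2$ linearly at the multiples of $2^{-p}$ in $[-1,1]$, and continue with slopes $\pm2$ outside. Then $S$ is convex and is within $4^{-p}$ of $t^2-(|t|-1)_+^2$. It needs only $O(p)$ ReLUs (Yarotsky, 2017, Proposition 2). For a suitable $p=O(n)$, the convex function
$$\varphi_c(c+h)=\alpha+g^{\mathsf T}h+\sum_iS\big((\Gamma h)_i\big)+\mu\rho^2\sum_iS(h_i/\rho)$$
is within $\xi$ of $\psi(c+h)-\mu\sum_i(|h_i|-\rho)_+^2$ on the cell. Consequently,
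$$\varphi_c\le\psi+\xi,\qquad\varphi_c\ge\psi-\xi\ \text{ where }\delta_\nu\ge\theta,\qquad\varphi_c\le\psi-3\xi\ \text{ where }\delta_\nu\le\theta/2.\tag{5}$$

**Step 3: one network per grid.** We build a network $\Phi_\nu$ of polynomial size that equals the model of the current cell at all $X\in Q$ with $\delta_\nu(X)\ge\theta/4$.

For each coordinate, start with $t=(X_i+4)/r-\nu/(d+1)$. For $j=Cn+2,\dots,0$, compute
$$b_j=\min\{1,\ (4r(t-2^j)/\theta)_+\},\qquad t\leftarrow t-2^jb_j.$$
At the points in question, this gives the exact bits of the cell index, and finally $h_i=r(t-\frac12)$.

A Boolean circuit of polynomial size maps these bits to the bits of $\alpha,g,\Gamma$. We simulate its gates by $1-b$ and $(b+b'-1)_+$. The product of a bit $b$ and a number $h\in[-1,1]$ equals $(h+2b-1)_+-b$. Together with $S$, these operations compute $\varphi_c$.

**Step 4: gluing.** On $Q$, each $\delta_\nu$ is a minimum of sawtooth functions, each computed by $O(n)$ successive absolute values. Define
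$$\varphi=\max_\nu\big[\Phi_\nu-A\,(\theta/2-\delta_\nu)_+\big].$$
Choose $A$ so large that term $\nu$ is at most $\psi-3\xi$ on the compact set $Q\cap\{\delta_\nu\le\theta/4\}$.

By (5), $|\varphi-\psi|\le\xi$ on $Q$. Near any $X\in Q$, the terms with $\delta_\nu(X)\le\theta/2$ are strictly below the maximum, and each other term equals a convex model. So $\varphi$ is locally convex on $Q$, and hence convex. ∎

**Lemma D.2.** *A ReLU network with $\mathrm{poly}(n)$ neurons computes a convex, homogeneous, $O(n^2)$-Lipschitz function $F(X,t)$ such that $|F(X,t)-\|X\|_*|\le t\eta$ whenever $|X|_\infty\le t$.*

*Proof.* Multiply every bias in the network for $\varphi$ by $t$. The resulting homogeneous function $\hat\varphi$ equals $t\varphi(X/t)$ for $t>0$. Let $B=2q^2+1$, which bounds $\varphi$ on $Q$, and set
$$F=\max\big\{\min(\hat\varphi,B|t|),\ 2B(|X|_\infty-t)\big\}.$$
On $\{|X|_\infty<2t\}$, this is a maximum of two convex functions. On $\{|X|_\infty>\frac32t\}$, it equals its second term. These open sets cover everything except the origin. So $F$ is convex on every segment that avoids the origin, and on all segments by continuity.

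Since $F$ is sublinear and $F(v)\le4B|v|$, it is $4B$-Lipschitz. When $|X|_\infty\le t$, the second term is non-positive, which gives the approximation bound. ∎

We also use the Main Lemma of Razborov (1992). Let $\mu_0$ and $\mu_1$ be the uniform distributions on pairs of $k$-subsets of $\{1,\dots,n\}$ with intersection size $0$ and $1$, respectively. There are absolute constants $\alpha_0,\delta_0\in(0,1]$ such that, for large $n$, every rectangle $Z$ satisfies
$$\mu_1(Z)\ge\alpha_0\,\mu_0(Z)-2^{-\delta_0n}.\tag{6}$$

### D.2. Theorem 4.3 (Main Proof)

Take $F_n=F/(4B)$ and $\gamma=\delta_0/3$. Part 1 is Lemma D.2.

For part 2, consider a network for $F$ with $L$ layers and $K\le2^{\gamma n}$ pieces. We may assume $L\le K$. Let $\varepsilon$ be the largest distance from an element of $\mathrm{AD}(0)$ to $\partial F(0)$. Since $F$ is the support function of $\partial F(0)$, Lemma A.1 shows that every frozen map $f$ satisfies
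$$f(v)-f(v')\le F(v-v')+\varepsilon|v-v'|.\tag{7}$$

**Test points.** For $k$-subsets $a,b$, define the unit vectors $u=(1,a)/\sqrt{k+1}$ and $u'=(-1,b)/\sqrt{k+1}$. Their inner product is $c=(|a\cap b|-1)/(k+1)$. Let
$$R=I-2uu^{\mathsf T},\qquad W=u'u'^{\mathsf T},\qquad v_a=(R,4),\qquad v'_b=(W,2).$$
On the span of $u$ and $u'$, the matrix $R-W$ has trace $-1$ and determinant $-2c^2$. The matrix $R+W$ has trace $1$ and determinant $-2(1-c^2)$ there. Hence
$$\|R\|_*=q,\quad\|W\|_*=1,\quad\|R-W\|_*=q-2+\sqrt{1+8c^2},\quad\|R+W\|_*=q-2+\sqrt{9-8c^2}.$$
Put $e=12\eta+2\varepsilon(\sqrt q+7)$.

**A non-negative factorization.** For each $a$, fix a consistent choice $s^a$ with $\hat z_j(v_a)=B_j^a\hat y_j(v_a)$ for all $j$. Define
$$T_j(a,b)=\Lambda_j(s^a)\big(\hat z_j(v'_b)-B_j^a\hat y_j(v'_b)\big),\qquad P(a,b)=\sum_j|T_j(a,b)|.$$
Splitting each term according to the value of $B_j^a$ writes $P$ as a sum of at most $K$ non-negative matrices of rank one.

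By (1), every frozen map $f$ for $s^a$ has $f(v_a)=F(v_a)$. So (7) gives
$$F(v_a)-F(v_a-v'_b)-\varepsilon|v_a-v'_b|\le f(v'_b)\le F(v'_b)+\varepsilon|v'_b|.$$
This interval has length at most $\sqrt{1+8c^2}-1+e\le4c^2+e$.

Units within one layer can be reordered without changing any $T_j$. So, by (1), the sum of the $T_j$ over any subset of a layer is a difference of two values in this interval. Taking the positive and the negative terms separately gives
$$P(a,b)\le2L(4c^2+e).\tag{8}$$

For the opposite direction, let $G=G_{s^a}$. By (1) and (7),
$$\sum_jT_j=F(v'_b)-Gv'_b=F(v'_b)+F(v_a)-G(v_a+v'_b)\ge3-\sqrt{9-8c^2}-e.$$
Therefore
$$P(a,b)\ge\tfrac43c^2-e.\tag{9}$$

**Conclusion.** We may assume $e\le1$, since otherwise the claimed bound is immediate. Then (8) bounds every rank-one summand of $P$ by $10L$. A summand $p(a)p'(b)$ is the integral of the indicators of the rectangles $\{p>x\}\times\{p'>x'\}$, over a set of pairs $(x,x')$ of area at most $10L$.

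Integrate (6), sum over the summands, and apply (8) and (9). This gives
$$2Le\ \ge\ \mathbb E_{\mu_1}P\ \ge\ \alpha_0\Big(\frac4{3(k+1)^2}-e\Big)-10KL\,2^{-\delta_0n}.$$
Both $KL\,2^{-\delta_0n}$ and $L\eta$ are exponentially small. Hence $\varepsilon=\Omega(n^{-5/2}/L)$. Dividing by $4B=O(n^2)$ gives a distance of at least $1/(n^5L)$ for $F_n$ when $n$ is large. ∎
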